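# Bayes-Optimal Regret with Independent Arms and Constrained Pulls Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

When arms are independent and one is pulled per period, the Gittins index theorem makes optimal discounted exploration tractable. One might hope that independence still buys approximate optimality when several arms are pulled together, provided the best feasible set is easy to find once the means are known. We show that, under standard complexity assumptions, it does not.

Place Bernoulli arms with independent uniform priors on the links of an acyclic network, and require each period's pulls to form a route of prescribed length. Posterior updates and offline optimization both take polynomial time. Yet for every $\epsilon>0$ it is PSPACE-hard to tell whether the optimal Bayesian regret over $T$ periods is at most $T^{1/2+\epsilon}$ or at least $T^{1-\epsilon}$. With a common two-point prior the gap is $T^{\epsilon}$ against $T/8$, which is essentially the widest possible. The number of arms in these instances is polynomial in $T$ and larger than $T$. Unless PSPACE = MA, the same barrier applies to every policy of polynomial size, however long it takes to design. The proof uses unexplored arms as the random oracle in a Fiat–Shamir transformation of an interactive proof. For three-link routes with no length constraint and $A$ arms, we also rule out an efficient competitive ratio of $A^{1/(\log\log A)^c}$, for a constant $c$, under the randomized Exponential Time Hypothesis.

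Keywords: multi-armed bandits; Bayesian regret; index policies; hardness of approximation

## 1. Introduction

A Bayesian bandit problem is a Markov decision problem, so it has an optimal policy. For independent arms, one pull per period and geometric discounting, Gittins (1979) showed how to compute that policy one arm at a time. Farias and Gutin (see Gutin and Farias 2016) turned this into a design principle for regret minimization: approximately solve a sequence of discounted problems. They applied the principle heuristically to several simultaneous pulls, and asked how far beyond the classical model it extends.

The obvious next setting is the combinatorial semi-bandit. The arms are still independent, but the set pulled in each period must satisfy a constraint. Thompson Sampling and upper confidence bound methods run efficiently here whenever the offline problem is easy, and they have good worst-case regret. We ask whether any efficient policy can come close to the *Bayes-optimal* regret of the instance at hand. Table 1 places our answers beside what is known.

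| Feasible pulls | Prior | Efficient policies | Source |
|---|---|---|---|
| One arm, discounted | Independent | Optimal | Gittins (1979) |
| Any $m$ arms | Independent | Constant fraction of optimal reward | Farias and Madan (2011), Guha and Munagala (2013) |
| Three-link route | I.i.d. uniform | Regret ratio $A^{1/(\log\log A)^c}$ is hard | Theorem 2 |
| Route of given length | I.i.d. uniform | Regret ratio $T^{1/2-\eta}$ is hard | Corollary 1 |
| Route of given length | I.i.d. two-point | Regret ratio $T^{1-\eta}$ is hard | Corollary 1 |

Table 1: Competing with the Bayes-optimal policy. The third row assumes the randomized Exponential Time Hypothesis. The last two hold for every $\eta>0$ and assume BPP $\neq$ PSPACE.

Hardness proofs for sequential decision problems usually force the decision maker to play a game against nature. Two features of a bandit work against this approach.

**No Imposed Order:** The same actions are available in every period. The learner may inspect arms in any order, abandon a plan and start again. Nothing obliges it to commit to a move before seeing nature's reply.

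**No Hidden Structure:** The means are independent and identically distributed, so the prior encodes nothing. The constraint cannot encode a hard optimization problem either, since the offline problem is easy.

We overcome both obstacles and obtain the following results.

- For routes of prescribed length and uniform priors, it is PSPACE-hard to distinguish optimal regret $T^{1/2+\epsilon}$ from $T^{1-\epsilon}$. For a two-point prior given in the input, the gap is $T^\epsilon$ against $T/8$. The instances have more arms than periods. Both statements also hold under discounting.
- Unless PSPACE = MA, near-optimal policies for these problems cannot even be written down in polynomial size. This covers all precomputed index tables, whatever discount schedule or relaxation produced them.
- For ordinary routing over three links with uniform priors, an almost polynomial ratio is unavoidable under the randomized Exponential Time Hypothesis.

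The first result is our main contribution. It shows that exploration alone can be PSPACE-hard when both inference and optimization are easy. We make no hardness claim for the unconstrained choice of $m$ arms out of $A$.

### 1.1. Relevant Literature

Regret bounds for combinatorial semi-bandits appear in Gai et al. (2012), Kveton et al. (2015) and Wang and Chen (2018). They compare a policy with an oracle that knows the means, and they grow with the number of arms. Farias and Madan (2011) and Guha and Munagala (2013) compare instead with the Bayes-optimal policy and obtain a constant fraction of its reward. Such a guarantee allows linear regret. For single pulls, Sellke and Valiant (2026) prove that Thompson Sampling makes at most twice the optimal expected number of mistakes.

Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis 1999), and general partially observed problems are hard to approximate (Lusena et al. 2001). The closest predecessors of our result are the following.

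- Condon et al. (1997) derive inapproximability of stochastic optimization problems from interactive proofs.
- Fried et al. (2013) prove that exactly solving the Canadian traveler problem is PSPACE-hard.
- Papadimitriou et al. (2021) prove constant-factor PSPACE-hardness for online matching.

In these problems the model restricts the order in which information arrives. Kane et al. (2022) and Golowich et al. (2024) establish computational barriers to reinforcement learning with function approximation. We know of no earlier inapproximability result for the Bayesian regret of independent Beta–Bernoulli arms with an easy offline problem.

Our tools come from cryptography and complexity theory. We use the interactive proof of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992). Replacing a verifier by a hash function is due to Fiat and Shamir (1986). Our soundness analysis follows the pattern of Ben-Sasson et al. (2016) and the round-by-round argument of Canetti et al. (2019). Choudhuri et al. (2019) used the same transformation to obtain hardness of Nash equilibria. Checking a long transcript with a short fingerprint goes back at least to Lipton (1990). Our contribution is to realize these devices with independent arms and one additive constraint. No cryptographic assumption is needed, because the prior supplies the randomness.

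### 1.2. Structure of the paper

Section 2 defines the model. Section 3 turns an interactive proof into a network of arms. Section 4 proves the main theorem and its consequences. Section 5 treats three-link routes, and Section 6 lists open questions. The longer proofs are in the appendices.

## 2. Model and Preliminaries

An instance consists of a directed acyclic multigraph with a source and a sink, a positive integer length $c_e$ for each of its $A$ links, a target length $W$ and a horizon $T$. All integers are written in unary. A *route* is a path from source to sink. It is *feasible* if its length is exactly $W$, and we assume that a feasible route exists. For any link weights, dynamic programming finds a feasible route of maximum weight in $O(AW)$ arithmetic operations.

Each link $e$ is an arm with i.i.d. Bernoulli$(\theta_e)$ rewards. The means $\theta_e$ are independent draws from one of two priors:

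- the *uniform prior* on $[0,1]$;
- the *two-point prior*, with mass $1/b$ at $1$ and the remaining mass at $0$, where the integer $b$ is part of the instance.

In period $t$, a policy $\pi$ picks a feasible route $\pi_t$, using past observations and private randomness. It collects and observes the reward of every link on that route. Write $\theta(P)=\sum_{e\in P}\theta_e$, and let $\mu^*$ be the maximum of $\theta(P)$ over feasible routes. Define

$$\text{Regret}(\pi,T)=\sum_{t=1}^T \mathsf E[\mu^*-\theta(\pi_t)],\qquad \text{Regret}_\gamma(\pi)=\sum_{t\ge1}\gamma^{t-1}\mathsf E[\mu^*-\theta(\pi_t)].$$

Their infima over policies are $\text{Regret}^*(T)$ and $\text{Regret}^*_\gamma$. A policy is *$\alpha$-competitive* if $\text{Regret}(\pi,T)\le\alpha\,\text{Regret}^*(T)$. Always playing a route of largest prior mean is $T$-competitive, since no policy does better in the first period.

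A policy is *efficient* if one randomized polynomial-time algorithm computes its decisions from the instance and the history. A family of policies, one per instance, is *compact* if each is computed by a randomized circuit whose size is bounded by a fixed polynomial in the size of the instance. There is no limit on the effort spent finding the circuit.

In our constructions every route has the same number $m$ of links. It is then convenient to write

$$\text{Regret}(\pi,T)=S(\pi)-\Gamma,\qquad S(\pi)=\sum_{t=1}^T\mathsf E[m-\theta(\pi_t)],\qquad \Gamma=T\,\mathsf E[m-\mu^*]. \tag{1}$$

We call $S(\pi)$ the *shortfall*. Note that $\Gamma\ge0$.

Our upper bounds use success runs, as in Berry et al. (1997). To *test* an arm with run length $\ell$, play a feasible route through it until the arm returns a zero or returns $\ell$ ones. In the latter case it *passes*. All other observations are discarded, so tests of distinct arms are independent.

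**Fact 1.** *Under the uniform prior, an arm passes with probability $1/(\ell+1)$, a test lasts at most $1+\log\ell$ periods in expectation, and $\mathsf E[1-\theta_e\mid e\text{ passes}]=1/(\ell+2)$.*

All three statements follow from $\mathsf E[\theta_e^i]=1/(i+1)$. Logarithms are natural.

## 3. Interactive Proofs as Bandit Problems

We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula $\psi$ is true. We first put the standard interactive proof into a form with a single additive check.

Identify the field $\mathbb F_p$ with $\{0,\dots,p-1\}$. A *transcript* is a sequence $(y_1,\rho_1,\dots,y_L,\rho_L)$ in $\mathbb F_p$. The $y_j$ are the prover's *messages* and the $\rho_j$ are *challenges*. Set $\rho_0=0$.

**Lemma 1.** *There is a polynomial $L_0$ with the following property. Given a formula $\psi$ of size $n$, an integer $L\ge L_0(n)$ and an odd prime $p$, one can tabulate functions $f_1,\dots,f_L:\mathbb F_p^3\to\mathbb F_p$ in time polynomial in $L$ and $p$. Call a transcript* accepted *if*

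$$\sum_{j=1}^L f_j(\rho_{j-1},y_j,\rho_L)\equiv0\pmod p. \tag{2}$$

*(a) If $\psi$ is true, there is an* honest strategy *that chooses each $y_j$ as a function of $\rho_1,\dots,\rho_{j-1}$ and is accepted for every sequence of challenges.*

*(b) If $\psi$ is false, each prefix $(y_1,\rho_1,\dots,y_j)$ has a set $\mathrm{Bad}(y_1,\rho_1,\dots,y_j)\subseteq\mathbb F_p$ of size at most $L$, such that every accepted transcript has $\rho_j\in\mathrm{Bad}(y_1,\rho_1,\dots,y_j)$ for some $j$.*

*Proof.* See Appendix A. ∎

### 3.1. The network

The construction rests on three ideas.

First, a tree of unexplored arms issues a challenge. A learner can cheaply find *some* leaf whose branch consists of good arms, but any leaf named in advance is very unlikely to qualify.

Second, the node reached through a leaf is a hash of the previous node and the current message. This binds the learner to its earlier messages.

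Third, every term in (2) depends on the last challenge, which a route has not yet reached when it sends $y_j$. We let the route *guess* that challenge at each stage. The guesses affect the route's length but not the trees it visits. The length constraint then checks all the guesses, and (2), at once.

Fix $\epsilon>0$ and put $K=\max\{3,\lceil2/\epsilon\rceil\}$. Let $L$ be the larger of $L_0(n)$ and a sufficiently large constant depending on $K$. Define

$$h=4K+3,\quad m=L(h+1)+1,\quad T=m^{2K},\quad N=m^{K+1}. \tag{3}$$

Let $p$ be the least prime with $p\ge N^h$, so that $p\le2N^h$. Put $B=Lp^2$ and $W=m+B^3$. For the two-point prior take $b=m$. Our choice of $L$ lets us assume that $m$ is large in terms of $K$. Note also that $T^\epsilon\ge m^4$.

A *bundle* is a set of $N$ parallel links of equal length. Links have length $1$ unless stated otherwise. The network has five parts.

1. **Hubs.** There is a node $(j,\rho,\sigma)$ for each $1\le j\le L$ and $\rho,\sigma\in\mathbb F_p$. The source is the hub $(0,0,0)$.

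2. **Trees.** For each $1\le j\le L$, each hub $(j-1,\rho,\sigma)$ and each $y\in\mathbb F_p$, there is a complete $N$-ary tree of depth $h$, directed away from its root. We say that it has *stage* $j$, *entry hub* $(j-1,\rho,\sigma)$ and *message* $y$. Its leaves are numbered $x=0,\dots,N^h-1$. Leaf $x$ is identified with the hub
$$(j,\ x,\ \rho+\sigma x+yx^2 \bmod p). \tag{4}$$

3. **Entry bundles.** For each such tree and each *guess* $r\in\mathbb F_p$, a bundle joins the entry hub to the root. Its links have length
$$1+r+Br^2+B^2f_j(\rho,y,r),$$
computed over the integers.

4. **Closing bundles.** For each hub $(L,\rho,\sigma)$ and each $\kappa\in\{0,\dots,L-1\}$, a bundle joins the hub to the sink. Its links have length
$$1+B^3-(L\rho+BL\rho^2+B^2\kappa p).$$
This is positive, because $L\rho$, $L\rho^2$ and $\kappa p$ are all less than $B$.

5. **Decoy.** There are $N^h$ internally disjoint *chains* of $h$ links from the source to a new node. From that node, $m-h$ bundles in series lead to the sink. The links of the last bundle have length $1+B^3$.

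The decoy keeps $\mu^*$ close to $m$ whether or not $\psi$ is true. For fixed $\epsilon$, the network and all its numbers are polynomial in $n$, and it can be built in polynomial time.

Call a route outside the decoy a *main route*. It passes through one tree at each stage. Their messages $y_j$ and the numbers $\rho_j$ of the leaves it takes form its transcript.

**Lemma 2.** *Every route has $m$ links, and every decoy route is feasible. The transcript of a feasible main route is accepted. Conversely, every accepted transcript with challenges in $\{0,\dots,N^h-1\}$ is the transcript of a feasible main route.*

*Proof.* The first sentence is immediate. A main route with guesses $r_1,\dots,r_L$ and closing parameter $\kappa$ has length $W$ if and only if

$$\sum_j r_j+B\sum_j r_j^2+B^2\sum_j f_j(\rho_{j-1},y_j,r_j)=L\rho_L+BL\rho_L^2+B^2\kappa p.$$

Both sides are base-$B$ expansions with digits in $[0,B)$. The condition is therefore equivalent to

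$$\sum_j r_j=L\rho_L,\qquad \sum_j r_j^2=L\rho_L^2,\qquad \sum_j f_j(\rho_{j-1},y_j,r_j)=\kappa p.$$

The first two equations give $\sum_j(r_j-\rho_L)^2=0$. Hence every guess equals $\rho_L$, and the third equation implies (2).

Conversely, a transcript with challenges in the stated range determines a sequence of hubs and trees through (4). Take every guess equal to $\rho_L$. If (2) holds, the third sum equals $\kappa p$ for some $0\le\kappa<L$, and we use that closing bundle. ∎

## 4. Analysis and Regret bounds

We now show that the optimal regret of this instance reveals whether $\psi$ is true.

**Theorem 1.** *Fix $0<\epsilon<1/4$. For Bernoulli bandits on routes of prescribed length, it is PSPACE-hard to distinguish between the following cases.*

*(a) With independent uniform priors:*
$$\text{Regret}^*(T)\le T^{1/2+\epsilon}\qquad\text{or}\qquad\text{Regret}^*(T)\ge T^{1-\epsilon}.$$

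*(b) With independent two-point priors:*
$$\text{Regret}^*(T)\le T^{\epsilon}\qquad\text{or}\qquad\text{Regret}^*(T)\ge T/8.$$

*Both statements also hold for $\text{Regret}^*_\gamma$ with $\gamma=1-1/T$.*

*Proof.* We use the instance of Section 3.1. Three lemmas control the terms in (1).

**Lemma 3** (The benchmark). *Under the uniform prior, $\Gamma\le2m^{K+1}$. Under the two-point prior, $\Gamma\le1$.*

*Proof outline.* With high probability the decoy contains a nearly perfect route. See Appendix B.1.

**Lemma 4** (True formulas). *Suppose $\psi$ is true. There is a policy such that, for all weights $\omega_t\in[0,1]$ with $\sum_t\omega_t\le T$,*

$$\sum_{t\ge1}\omega_t\,\mathsf E[m-\theta(\pi_t)]\le\begin{cases}m^{K+3}&\text{under the uniform prior,}\\ m^4&\text{under the two-point prior.}\end{cases}$$

*Proof outline.* The policy acts as the honest prover. It descends each tree along arms that pass a test, and treats the leaf it reaches as the next challenge. Once it knows the last challenge, it finds passing arms in the bundles with the correct guess. See Appendix B.2.

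Call an arm *good* if $\theta_e\ge1-1/m$. Under either prior this has probability $1/m$.

**Lemma 5** (False formulas). *Suppose $\psi$ is false. For every policy, the probability of playing a feasible route made entirely of good arms within $T$ periods is at most $3/m$. This remains true if pulling an arm reveals its mean.*

*Proof outline.* When a tree is first visited, only a few of its leaves could help a dishonest prover. A leaf helps if it creates a hash collision, connects to a tree explored out of order, or supplies a challenge in $\mathrm{Bad}$. Each such leaf has a branch of good arms with probability $m^{-h}$. See Appendix B.3.

Suppose $\psi$ is true. Apply Lemma 4 with $\omega_t=\mathbb 1(t\le T)$, or with $\omega_t=\gamma^{t-1}$. Since $\mu^*\le m$, $T^{1/2}=m^K$ and $T^\epsilon\ge m^4$, the stated upper bounds follow.

Suppose $\psi$ is false. Under the uniform prior, a route containing an arm that is not good has $m-\theta(P)\ge1/m$. Lemmas 3 and 5 and the inequality $K\ge3$ give, for every policy,

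$$\text{Regret}(\pi,T)\ge\Big(1-\frac3m\Big)\frac Tm-2m^{K+1}\ge\Big(1-\frac5m\Big)\frac Tm\ge\frac T{2m}.$$

Under the two-point prior, an arm that is not good has mean zero. Hence

$$\text{Regret}(\pi,T)\ge(1-3/m)T-1\ge T/2.$$

Finally, $\text{Regret}_\gamma(\pi)\ge\gamma^T\,\text{Regret}(\pi,T)\ge\frac14\text{Regret}(\pi,T)$, and $T/(8m)\ge T^{1-\epsilon}$. This proves the lower bounds for both objectives. ∎

Hardness of estimating the optimal value does not by itself exclude good policies. Here it does, because the shortfall of a policy can be estimated by simulation.

**Corollary 1.** *Fix $0<\eta<1/2$. Let $\alpha=T^{1/2-\eta}$ for the uniform prior, or $\alpha=T^{1-\eta}$ for the two-point prior. Consider all instances with that prior and $T$ sufficiently large.*

*(i) If an efficient policy is $\alpha$-competitive on these instances, then* BPP = PSPACE.

*(ii) If a compact family of policies is $\alpha$-competitive on these instances, then* MA = PSPACE.

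*Proof.* Use the construction with a rational $\epsilon\le\eta/3$. If $\psi$ is true, an $\alpha$-competitive policy has regret at most $T^{1-2\epsilon}$. By Lemma 3, its shortfall is at most $2T^{1-2\epsilon}$. If $\psi$ is false, every policy has shortfall at least $T^{1-\epsilon}\ge8T^{1-2\epsilon}$.

A policy can be simulated by drawing each reward from its posterior predictive distribution. These distributions have explicit rational probabilities, which fair coins reproduce with exponentially small error. The total reward lies in $[0,mT]$. Polynomially many runs therefore estimate $S(\pi)$ to within $1$ with high probability. This decides $\psi$ and proves (i).

For (ii), Merlin sends the circuit and Arthur runs the same simulation, replacing any infeasible output by a fixed decoy route. Every circuit then defines a policy, so none has small shortfall when $\psi$ is false. ∎

The conclusion of (ii) would collapse the polynomial hierarchy. To see the scope of (ii), consider a rule that scores each arm by its identity, its success and failure counts and the period, and then plays a feasible route of highest score. The rule is specified by $O(AT^3)$ numbers. At polynomial precision it is compact, however those numbers were obtained. This includes exact and optimistic Gittins indices under any discount schedule, and index tables derived from linear programming relaxations.

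The exponent for the two-point prior is sharp, since a $T$-competitive efficient policy always exists.

### 4.1. Generalizations

**Inequality budgets.** Let $C=1+\max_e c_e$. Since every route has $m$ links, feasibility is equivalent to the two constraints $\sum_e c_e\le W$ and $\sum_e(C-c_e)\le mC-W$. Our results therefore hold for routing under two ordinary resource budgets.

**A cap on the number of pulls.** Suppose some arms may have a known reward of $1$. Replace each link $e$ by the same arm followed by $c_e-1$ known arms, and allow every route with *at most* $W$ links. Measure shortfall from $W$ instead of $m$. Routes with exactly $W$ links have the same shortfall as before, and shorter routes lose at least $1$ per period. The proof of Lemma 5 permits exploration along arbitrary routes. Thus Theorem 1 and Corollary 1 hold in this model too.

**Revealed means.** Optimistic Gittins indices simplify planning by supposing that an arm's mean is revealed after a few pulls. By Lemma 5, our results hold even if it is revealed at the first pull.

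**Long horizons.** For the two-point prior, a polynomial gap persists when there are far more periods than arms. Run the same network to any horizon between $T$ and $e^m$. If $\psi$ is true, the regret is still at most $m^4$, by (7) in Appendix B.2. If $\psi$ is false, it is still at least $m^{2K}/2$.

## 5. Three simultaneous arm pulls

The construction above uses long routes and a length constraint. We now drop both, at the price of a smaller gap and a stronger assumption. The randomized Exponential Time Hypothesis (ETH) asserts that 3-SAT on $v$ variables has no randomized algorithm running in time $2^{o(v)}$.

**Theorem 2.** *There is a constant $c$ such that, under randomized ETH, no efficient policy is $A^{1/(\log\log A)^c}$-competitive on all sufficiently large instances. This holds with independent uniform priors, on networks in which every route has three links and is feasible.*

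*Proof.* We use the following result of Manurangsi (2017, Theorem 1). There is a constant $c_0$ such that, with $g=n^{1/(\log\log n)^{c_0}}$, ETH rules out a polynomial-time algorithm that takes an $n$-vertex graph $G$ and an integer $k\le n$ and distinguishes these cases:

- *dense:* $G$ contains a clique on $k$ vertices;
- *sparse:* every $k$ vertices span at most $\binom k2/g$ edges.

The same reduction excludes randomized algorithms under randomized ETH. We may assume that $k\ge2$ and that $G$ has an edge. We may then assume $k^2\ge g$, since otherwise the sparse case is impossible.

Put $T=\lceil k^{5/3}\rceil$. Take a left and a right copy of the vertices of $G$, and join left $u$ to right $v$ whenever $uv$ is an edge. Add $T^3$ further left–right pairs, each joined by one link. Call all these links *middle links*. Add *outer links* from the source to every left node and from every right node to the sink. All lengths are $1$, and $W=3$.

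The extra pairs give $T^3$ disjoint routes, so $\mathbb P(3-\mu^*>3x)\le e^{-T^3x^3}$. Integrating shows that $\Gamma\le3$.

**Lemma 6.** *For large $n$, in the dense case some policy has $S(\pi)=O(k\log k)$. In the sparse case every policy has $S(\pi)\ge g^{1/20}k/4$.*

*Proof outline.* Inside a clique, a few good outer links yield many candidate routes. In a sparse graph they do not, even when they are chosen adaptively. See Appendix C.

In the dense case, a $g^{1/21}$-competitive policy has shortfall $O(g^{1/21}k\log k)=o(g^{1/20}k)$. Simulating it would distinguish the two cases. Since $n\le A\le n^{O(1)}$, we have $A^{1/(\log\log A)^{c_0+1}}\le g^{1/21}$ for large $n$. Take $c=c_0+1$. ∎

## 6. Conclusions

Independent conjugate priors and an efficient offline algorithm do not suffice for approximately optimal Bayesian exploration, unless PSPACE collapses. Unexplored arms can issue the challenges of an interactive proof, and a learner with low regret must then act as its prover. Any general extension of the Gittins approach to constrained pulls must therefore use more of the constraint's structure than the ability to optimize over it.

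Two questions remain. We do not know whether a polynomial gap holds under a worst-case assumption for routes with no side constraint, where Theorem 2 gives only an almost polynomial one. Our instances with uniform priors also have more arms than periods. It would be useful to know how long the horizon must be before efficient policies become competitive.

## A. Proof of Lemma 1

**Arithmetization.** We recall the construction of Shen (1992). Take $\psi=Q_1x_1\cdots Q_vx_v\,\varphi$, with $\varphi$ in 3-CNF. Replacing conjunction by product and negation by $1-x$ gives a polynomial-size arithmetic formula that agrees with $\varphi$ on Boolean inputs.

For a polynomial $P$ and a coordinate $i$, write $\phi(z)$ for $P$ with $x_i$ replaced by $z$. Define three operators:

$$\forall_iP=\phi(0)\phi(1),\qquad \exists_iP=1-(1-\phi(0))(1-\phi(1)),\qquad \mathrm{Lin}_iP=(1-x_i)\phi(0)+x_i\phi(1). \tag{5}$$

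Starting from the arithmetic formula, for $i=v,v-1,\dots,1$, apply $\mathrm{Lin}_1,\dots,\mathrm{Lin}_i$ and then the operator for $Q_i$. Number the resulting polynomials backwards as $P_R,\dots,P_0$. Thus $P_R$ is the original formula, and $P_{k-1}$ comes from $P_k$ by one operator in some coordinate $i_k$.

Linearization preserves Boolean values and does not increase degrees. Each quantifier acts on a multilinear polynomial. Hence every $P_k$ has degree at most $d$ in each variable, where $d$ and $R$ are polynomial in $n$. The polynomial $P_0$ is the constant $1$ if $\psi$ is true and $0$ otherwise.

**The protocol.** Work in $\mathbb F_p$. Start with the point $a_0=0\in\mathbb F_p^v$ and the claim $u_0=1$. Step $k=1,\dots,R$ runs as follows.

1. The prover sends a polynomial $\phi_k$ of degree at most $d$.
2. The verifier checks that the relevant expression in (5), evaluated with $\phi_k$ at the point $a_{k-1}$, equals $u_{k-1}$.
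3. A challenge $\xi_k$ is issued. The point $a_k$ is $a_{k-1}$ with coordinate $i_k$ replaced by $\xi_k$, and $u_k=\phi_k(\xi_k)$.

At the end the verifier checks that $u_R=P_R(a_R)$.

Let $\phi_k^*(z)$ be $P_k$ evaluated at $a_{k-1}$ with coordinate $i_k$ replaced by $z$. If $\psi$ is true, sending $\phi_k^*$ at every step passes all the checks, whatever the challenges.

Call $\xi_k$ *bad* if $\phi_k\ne\phi_k^*$ and $\phi_k(\xi_k)=\phi_k^*(\xi_k)$. Given the preceding messages and challenges, at most $d$ values are bad.

Suppose $\psi$ is false, all checks pass and no challenge is bad. Then $u_0\ne P_0(a_0)$. If $u_{k-1}\ne P_{k-1}(a_{k-1})$, the check in step $k$ forces $\phi_k\ne\phi_k^*$, and so $u_k\ne P_k(a_k)$. By induction the final check fails, a contradiction. Thus passing all the checks for a false formula requires a bad challenge.

**A single check.** Send each $\phi_k$ one coefficient per round. Use the challenge following its last coefficient as $\xi_k$, and ignore the intervening challenges.

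The verifier's checks say that the outputs of a fixed polynomial-size arithmetic circuit vanish. The inputs of this circuit are the coefficients and the $\xi_k$. In further rounds, have the prover send the value of every gate, and also the sum of the two inputs of each product gate. Impose the following equations:

- $w-u\mp u'=0$ for a gate $w=u\pm u'$;
- $z-u-u'=0$ and $2w-z^2+u^2+u'^2=0$ for a gate $w=uu'$ with declared sum $z$;
- $w=0$ for each output gate $w$.

Write them as $E_1=0,\dots,E_M=0$. Since $p$ is odd, they hold exactly when all declared values are correct and all checks pass.

Choose the polynomial $L_0(n)$ to exceed $n$, $d$, $M$ and the number of rounds used so far. None of these depends on $p$. Pad the protocol to $L$ rounds with ignored messages and challenges.

Each $E_l$ is a sum of a constant and of terms involving just one of $y_1,\dots,y_L,\rho_1,\dots,\rho_{L-1}$. Grouping terms, and placing the constants in $f_1$, we can write

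$$F(r):=\sum_{l=1}^M E_l\,r^l=\sum_{j=1}^L f_j(\rho_{j-1},y_j,r).$$

Condition (2) says that $F(\rho_L)=0$. For a true formula, the honest prover makes $F$ the zero polynomial. This proves (a).

For (b), define $\mathrm{Bad}$ as follows. In a round that issues some $\xi_k$, it is the set of bad values. In round $L$, it is the set of roots of $F$ if $F$ is not the zero polynomial. In all other cases it is empty. Each set is determined by its prefix and has at most $L$ elements. In an accepted transcript, either $\rho_L\in\mathrm{Bad}$, or every $E_l$ vanishes. In the second case all checks pass, so some $\xi_k$ is bad. ∎

## B. Results for the main theorem

### B.1. Proof of Lemma 3

Call an arm *excellent* if $\theta_e\ge1-m^{-K}$. Under either prior this has probability at least $m^{-K}$.

A given bundle contains no excellent arm with probability at most $\exp(-Nm^{-K})=e^{-m}$. No chain is entirely excellent with probability at most $\exp(-N^hm^{-Kh})\le e^{-m}$. So, except with probability $me^{-m}$, the decoy contains a route of excellent arms.

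Under the uniform prior this gives

$$\Gamma\le T\big(m^{1-K}+m^2e^{-m}\big)\le2m^{K+1}.$$

Under the two-point prior excellent arms have mean $1$, so $\Gamma\le Tm^2e^{-m}\le1$. ∎

### B.2. Proof of Lemma 4

Use run length $\ell=m^K$ for the uniform prior and $\ell=1$ for the two-point prior. A *selection* among $N$ links tests them in turn and returns the first that passes. It *fails* if none does.

The policy starts at the source. At stage $j$ it computes the honest message $y_j$ from the challenges obtained so far. It descends the tree with the current entry hub and message $y_j$, making one selection among the $N$ outgoing links at each of the $h$ levels. The leaf it reaches gives $\rho_j$ and the next hub.

Each of these tests can be performed with a feasible route. Given a link to test, choose any leaf below it as $\rho_j$, and continue the honest strategy with all later challenges equal to zero. By Lemmas 1(a) and 2, the resulting transcript belongs to a feasible route, which contains the link.

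After stage $L$ the policy holds an accepted transcript. Lemma 2 supplies $L$ entry bundles and one closing bundle that complete it to a feasible route. Links within a bundle are interchangeable, so the policy can make one selection in each. It then plays the selected route forever. If any selection fails, it plays a fixed feasible route forever.

There are at most $Lh+L+1=m$ selections, and no arm is tested twice. Let $\tau$ be the number of periods spent testing and let $P$ be the final route. Since $0\le m-\theta(\cdot)\le m$,

$$\sum_t\omega_t\,\mathsf E[m-\theta(\pi_t)]\le m\,\mathsf E\tau+\Big(\sum_t\omega_t\Big)\mathsf E[m-\theta(P)]. \tag{6}$$

*Uniform prior.* By Fact 1, a selection uses at most $\ell+1$ tests in expectation. Whether a test is run is independent of its duration, so $\mathsf E\tau\le m(\ell+1)(1+\log\ell)$. A selection fails with probability at most $e^{-N/(\ell+1)}\le e^{-m/2}$. Given all the test results, each selected arm has $\mathsf E[1-\theta_e]=1/(\ell+2)$. Thus (6) is at most

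$$m^2(\ell+1)(1+\log\ell)+T\Big(\frac m{\ell+2}+m^2e^{-m/2}\Big)\le m^{K+3}$$

for $m$ large.

*Two-point prior.* A test lasts one period and is passed exactly when $\theta_e=1$. So $\mathsf E\tau\le m^2$, and a selection fails with probability at most $e^{-N/m}\le e^{-m}$. Thus (6) is at most

$$m^3+\Big(\sum_t\omega_t\Big)m^2e^{-m}. \tag{7}$$

This is at most $m^4$ whenever $\sum_t\omega_t\le e^m$, and $T\le e^m$ for $m$ large. ∎

### B.3. Proof of Lemma 5

We allow the policy to play arbitrary routes, feasible or not.

**Revealing the arms.** Call each tree and each chain a *block*. Distinct blocks share no arms. A block is *opened* when the policy first chooses a route through it. Blocks opened by the same route are ordered from source to sink. A route meets at most $L$ blocks, so at most $LT$ blocks are opened in $T$ periods.

Let $\mathcal H_0$ be generated by the policy's private randomness and by the means and entire reward sequences of all arms in bundles. Let $\mathcal H_i$ also contain the means and entire reward sequences of the arms in the first $i$ opened blocks.

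Given $\mathcal H_i$, one can run the policy until it chooses a route through a block outside these $i$. This is so even if pulls reveal means. Hence the identity of block $i+1$, if there is one, is $\mathcal H_i$-measurable. By independence, the means in that block are still i.i.d. from the prior conditionally on $\mathcal H_i$.

Call a leaf *good* if all $h$ arms on its branch are good. Whenever a tree with message $y$ is opened, draw an *arrow* labeled $(y,x)$ from its entry hub to the hub of each good leaf $x$. A path of arrows from the source spells out a prefix of a transcript.

**Dangerous leaves.** Just before a tree of stage $j$ with message $y$ is opened, call its leaf $x$ *dangerous* if any of the following holds.

- (D1) The hub of $x$ is also the hub of a leaf of a previously opened tree of stage $j$.
- (D2) The hub of $x$ is the entry hub of a previously opened tree of stage $j+1$.
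- (D3) Exactly one path of arrows drawn so far leads from the source to the tree's entry hub, with labels $(y_1,\rho_1),\dots,(y_{j-1},\rho_{j-1})$, and $x\in\mathrm{Bad}(y_1,\rho_1,\dots,\rho_{j-1},y)$. For $j=1$ this is the empty path.

Distinct trees of the same stage have distinct polynomials of degree at most two in (4). So each earlier tree of stage $j$ accounts for at most two leaves in (D1). Distinct leaves of one tree have distinct hubs, so each earlier tree of stage $j+1$ accounts for at most one leaf in (D2). At most $L$ leaves satisfy (D3). There are thus at most $2LT+L\le3LT$ dangerous leaves, and they are determined before the tree's means are revealed.

Say that an *accident* occurs if some newly opened tree has a good dangerous leaf, or some newly opened chain consists of good arms. A specified leaf or chain in a new block is good with conditional probability $m^{-h}$. Since $LT\le m^{2K+1}$ and $h=4K+3$,

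$$\mathbb P(\text{accident})\le LT\cdot3LT\cdot m^{-h}\le 3/m.$$

**Without an accident, no good feasible route is played.** Suppose there is no accident. Then every hub has at most one incoming arrow. Indeed, two arrows into one hub would come from different trees of the same stage, and the later tree would have a good leaf satisfying (D1). So at most one path of arrows leads from the source to any hub.

Suppose the policy plays a route made entirely of good arms. It is not a decoy route, since its chain would have caused an accident. It therefore passes through opened trees $\mathcal T_1,\dots,\mathcal T_L$, with messages $y_j$ and good leaves $\rho_j$.

If $\mathcal T_{j+1}$ had been opened before $\mathcal T_j$, then leaf $\rho_j$ of $\mathcal T_j$ would satisfy (D2). Hence these trees were opened in the order of their stages.

When $\mathcal T_j$ was opened, the arrows labeled $(y_1,\rho_1),\dots,(y_{j-1},\rho_{j-1})$ had therefore already been drawn. They formed the unique path from the source to its entry hub. Leaf $\rho_j$ is good, so it does not satisfy (D3). Thus $\rho_j\notin\mathrm{Bad}(y_1,\rho_1,\dots,y_j)$ for every $j$.

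By Lemma 1(b), the transcript is not accepted. By Lemma 2, the route is not feasible. ∎

## C. Proof of Lemma 6

Recall that $k\ge\sqrt g$, and that $g$ grows faster than every power of $\log n$.

### C.1. The dense case

Take two disjoint subsets of the clique, each of size $\lfloor k/2\rfloor\ge k/3$. Let $\ell=\lfloor k^{2/3}/\log k\rfloor-1$. Test the left outer links of the first subset and the right outer links of the second. Then test the middle links between passing outer links until one passes, and play that route forever. If none passes, play any route.

Each arm passes with probability at least $k^{-2/3}\log k$. By a Chernoff bound, each side has at least $k^{1/3}(\log k)/6$ passing links, except with probability at most $2\exp(-k^{1/3}(\log k)/24)$. When this holds, the probability that no middle link passes is at most $\exp(-(\log k)^3/36)$. Both probabilities are $o(1/T)$.

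The expected number of tests is at most $k+\ell+1$. Fact 1 now gives

$$S(\pi)\le3(k+\ell+1)(1+\log\ell)+\frac{3T}{\ell+2}+o(1)=O(k\log k).$$

### C.2. The sparse case

Put $C=g^{1/20}$, $Q=\lceil Ck\rceil$ and $\Delta=Ck^{-2/3}<1$. In this subsection an arm is *good* if $\theta_e\ge1-\Delta$.

List the distinct arms in order of first pull, breaking ties in a fixed way, and reveal each mean when its arm is listed. Call the first $Q$ arms on the list *queries*, or all of them if there are fewer. Each query is good with conditional probability $\Delta$. So if each query is given a nonnegative weight before its mean is revealed, the expected weight of the good queries is $\Delta$ times the expected total weight.

Let $\mathcal G$ be the event that the queries contain a route of three good arms. We show that $\mathbb P(\mathcal G)=o(1)$.

Let $\bar X$ and $\bar Y$ be the left and right nodes whose outer links are queried. Let $X\subseteq\bar X$ and $Y\subseteq\bar Y$ be those whose outer links are good. Write $e(\cdot,\cdot)$ for the number of middle links between two sets.

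Consider the last link of a good route to be queried. If it is an outer link, it touches a middle link already found good. The expected number of such queries is at most $2Q\Delta$. If it is a middle link, both its outer links were already found good, and there are at most $e(X,Y)$ such queries. Hence

$$\mathbb P(\mathcal G)\le2Q\Delta^2+\Delta\,\mathsf E\,e(X,Y). \tag{8}$$

Charging each pair counted by $e(X,Y)$ to its later query gives

$$\mathsf E\,e(X,Y)\le\Delta\,\mathsf E\big[e(X,\bar Y)+e(\bar X,Y)\big]. \tag{9}$$

For a right node $v$ with neighborhood $\mathcal N(v)$, put

$$Z_v=|X\cap\mathcal N(v)|-2\Delta|\bar X\cap\mathcal N(v)|.$$

Since $1+(e-1)\Delta\le e^{2\Delta}$, the quantity $e^{Z_v}$ is a supermartingale along the queries, and $\mathsf Ee^{Z_v}\le1$. Each side has $n'=n+T^3$ nodes. By Jensen's inequality, $\mathsf E\max_vZ_v^+\le\log(n'+1)$. Summing over $v\in\bar Y$ yields

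$$\mathsf E\,e(X,\bar Y)\le2\Delta\,\mathsf E\,e(\bar X,\bar Y)+Q\log(n'+1). \tag{10}$$

The same bound holds for $e(\bar X,Y)$.

By averaging over subsets of size $k$, any $s\ge k$ vertices of $G$ span at most $\binom s2/g$ edges. A smaller set can be extended to size $k$. Since $Q\ge k$, and the extra pairs contribute at most $Q$ links, we always have $e(\bar X,\bar Y)\le Q^2/g+Q$. Combining this with (8)–(10),

$$\mathbb P(\mathcal G)=O\Big(\frac{\Delta^3Q^2}g+Q\Delta^2\log n\Big)=O\Big(\frac{C^5}g+\frac{C^3\log n}{k^{1/3}}\Big)=O\big(g^{-3/4}+g^{-1/60}\log n\big)=o(1).$$

Finally, let $D$ be the number of distinct arms pulled in $T$ periods. The first pull of an arm contributes $1/2$ to the shortfall in expectation, so $S(\pi)\ge\mathsf ED/2$.

If $\mathbb P(D>Q)\ge1/2$, this gives $S(\pi)\ge Q/4\ge Ck/4$. Otherwise, for large $n$, with probability at least $1/3$ we have $D\le Q$ and $\mathcal G$ does not occur. On that event every route played contains an arm with mean below $1-\Delta$. Hence $S(\pi)\ge T\Delta/3\ge Ck/3$. ∎
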